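# A short convergence proof for the duality bound method in partly convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Thoai's convergence theorem for branch and bound with Lagrangian duality bounds. The program is partly convex, with compact convex domains and lower semicontinuous data, and partition sets that miss the domain of the branching variable are discarded. If a branch shrinks to a point, that point extends to a global minimizer. The proof tests the bounds against one explicit vector, a least squares residual, and shows that this vector is zero. Feasibility and optimality follow together. No separation theorem, minimax theorem or constraint qualification is used.

**Key words:** Partly convex programs, Branch and bound, Duality bounds, Least squares residual.

## 1. Introduction

A partly convex program becomes convex once some of its variables are fixed. It is therefore natural to branch on those variables only, and to bound each subproblem by its Lagrangian dual. Methods of this type were studied by Ben-Tal et al. (1994), Dür and Horst (1997) and Dür (2001).

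The main theorem of Thoai (2002, Theorem 1) says that a branch shrinking to a point $x^*$ yields a global minimizer, provided the convex program at $x^*$ has no duality gap. Its proof has two parts. Feasibility is obtained from a separating hyperplane and an upper semicontinuous point-to-set mapping. Optimality is then obtained from the convergence of the dual functions.

Tuy (2005a, 2005b) re-examined this literature and pointed out errors in it. His proof is the simplest earlier one known to us; we describe it from memory. A minimax theorem supplies a multiplier at $x^*$, and a finite covering argument extends the resulting strict inequality to a neighbourhood of $x^*$. No constraint qualification is needed, so the removal of that hypothesis is due to Tuy. At an infeasible $x^*$, this route first shows only that the bounds tend to $+\infty$. A further argument is needed to show that one of them equals $+\infty$.

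In this article we replace these steps by a single argument. We regard the objective as one more constraint, and take the vector $u$ of constraint violations of least Euclidean norm at $x^*$. Using $u$ as the multiplier and expanding one square gives $u=0$. The multiplier is thus written down explicitly, and feasibility needs no proof of its own. The only outside facts used are that a sequence in a compact set has a cluster point, and that a lower semicontinuous function attains its minimum on such a set.

The ingredients are classical. Treating the objective as a least squares residual goes back to Morrison (1968). The expansion of the square is the computation behind the nearest point proof of the separation theorem (von Neumann and Morgenstern, 1944). Calder (2025), following Nikaidô, proves a minimax theorem in a similar spirit, by showing that the minimum of an auxiliary function is zero. Passing to the limit along a branch by compactness is common to the earlier convergence proofs. Our contribution is to combine these devices into a shorter proof.

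Section 2 describes the problem and the algorithm. Section 3 contains the proof and a discussion of the hypotheses, and Section 4 gives conclusions.

## 2. Preliminaries

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^p$ be nonempty compact convex sets, and let $S^0\supset X$ be compact and convex. Throughout, the functions $F,G_1,\dots,G_m:S^0\times Y\to\mathbb R$ are lower semicontinuous, and convex in $y$ for each fixed $x$. The problem is

$$
\inf\{F(x,y):\ G_i(x,y)\le 0\ (i=1,\dots,m),\ x\in X,\ y\in Y\}. \tag{P}
$$

Let $Z$ be its feasible set and $v$ its optimal value, with $v=+\infty$ if $Z=\emptyset$. Let $c\in\mathbb R$ be the minimum of $F$ on $S^0\times Y$. The duality bound of a set $S\subset S^0$ is

$$
\mu(S)=\sup_{\lambda\ge0}\ \inf_{S\times Y}\Big\{F+\sum_{i=1}^m\lambda_iG_i\Big\}. \tag{1}
$$

Directly from (1), we have $\mu(S)\ge c$, the bound does not decrease when $S$ is made smaller, and

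$$
\mu(S)\le F(x,y)\quad\text{whenever }(x,y)\in Z\text{ and }x\in S. \tag{2}
$$

ALGORITHM. Keep a list of partition sets, initially $\{S^0\}$. Let $\gamma$ be the best value of $F$ at the feasible points found so far, with $\gamma=+\infty$ if there are none. Repeat the following.

1. Delete every listed set $S$ with $\mu(S)\ge\gamma$ or $S\cap X=\emptyset$.
2. If the list is empty, stop. The best point found is optimal; if none was found, $Z=\emptyset$.
3. Select a listed set with the smallest bound, and replace it by finitely many convex sets whose union it is. Compute their bounds and update $\gamma$.

Every selected set $S$ satisfies

$$
S\cap X\ne\emptyset,\qquad \mu(S)<+\infty,\qquad \mu(S)\le v. \tag{3}
$$

The first two properties hold because $S$ survived deletion. For the third, let $(x,y)\in Z$. Then $x$ lies in a set $R$ that is either still listed, or was deleted because of its bound, in which case $\mu(R)\ge\gamma>\mu(S)$. In both cases $\mu(S)\le\mu(R)\le F(x,y)$ by (2).

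DEFINITION 1. A *branch* is an infinite sequence $S^1\supset S^2\supset\cdots$ of partition sets, each obtained from its predecessor by one or more subdivisions. It *shrinks to* $x^*$ if $\sup_{x\in S^q}|x-x^*|\to0$.

This is the condition $\lim_q S^q=\{x^*\}$. For closed sets it is equivalent to $\bigcap_q S^q=\{x^*\}$. Every member of a branch has been selected, and so satisfies (3). In particular $x^*\in X$, since $X$ is closed.

## 3. Convergence of the algorithm

We write $|\cdot|$ for the Euclidean norm and $a^+$ for the componentwise positive part of a vector $a$. Note that $a\le b$ implies $|a^+|\le|b|$.

THEOREM 1. *Under the assumptions of Section 2, let the algorithm generate a branch $\{S^q\}$ that shrinks to $x^*$. Then the convex program*

$$
\inf\{F(x^*,y):\ G_i(x^*,y)\le0\ (i=1,\dots,m),\ y\in Y\} \tag{4}
$$

*has an optimal solution, and $(x^*,y^*)$ is optimal for (P) for every optimal solution $y^*$ of (4). Moreover, $\mu(S^q)\to v$.*

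*Proof.* Let $\mu_q=\mu(S^q)$ and $\beta=\sup_q\mu_q=\lim_q\mu_q$. By (3), each $\mu_q$ is finite and $\beta\le v$. Put $G_0=F-\beta$ if $\beta<+\infty$ and $G_0=0$ otherwise, and let $G=(G_0,G_1,\dots,G_m)$. Choose $\hat y\in Y$ minimizing the lower semicontinuous function $|G(x^*,\cdot)^+|^2$, and set

$$
u=G(x^*,\hat y)^+ .
$$

It suffices to show that $u=0$. Indeed, then $(x^*,\hat y)\in Z$, so $\beta\le v<+\infty$ and $v\le F(x^*,\hat y)\le\beta\le v$. Hence $\beta=v$, and (4) has optimal value $v$, attained at $\hat y$.

For $\varepsilon>0$, take $\lambda_i=u_i/(u_0+\varepsilon)$ in (1). This gives

$$
\inf_{S^q\times Y}\Big\{(u_0+\varepsilon)(F-\mu_q)+\sum_{i=1}^m u_iG_i\Big\}\le0 .
$$

We have $u_0(F-\mu_q)\ge u_0G_0$, because $\mu_q\le\beta$, and $u_0=0$ when $\beta=+\infty$. So the expression in braces is at least $\langle u,G\rangle+\varepsilon(c-\mu_q)$. Taking $\varepsilon$ small, we find $(x^q,y^q)\in S^q\times Y$ with $\langle u,G(x^q,y^q)\rangle<1/q$. Now $x^q\to x^*$, and $\{y^q\}$ has a cluster point $\bar y\in Y$. Since $u\ge0$, the function $\langle u,G\rangle$ is lower semicontinuous, so

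$$
\langle u,w\rangle\le0,\qquad\text{where } w=G(x^*,\bar y). \tag{5}
$$

For $0<t\le1$, convexity gives $G(x^*,(1-t)\hat y+t\bar y)\le(1-t)u+tw$. By the minimality of $\hat y$ and by (5),

$$
|u|^2\le|(1-t)u+tw|^2\le(1-t)^2|u|^2+t^2|w|^2 .
$$

Thus $(2-t)|u|^2\le t|w|^2$, and letting $t\to0$ gives $u=0$. □

REMARK 1. Thoai (2002) assumes in addition that (4) has no duality gap; the proof above does not use this. If one assumes both this and $Z\ne\emptyset$, the cluster point argument alone proves the optimality assertion. Fix $\lambda\ge0$. By (1) and (3), there are points of $S^q\times Y$ at which $F+\sum_i\lambda_iG_i<v+1/q$. At a cluster point $(x^*,\bar y)$ this function is at most $v$. So the dual value of (4), and hence its primal value, is at most $v$, and the latter is attained by compactness. This is essentially the limiting step of the earlier proofs. The full theorem must also exclude a shrinking branch when $Z=\emptyset$, which Thoai does in a separate lemma. The residual $u$ covers that case too.

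REMARK 2. Thoai assumes lower semicontinuity of the $G_i$ in his Lemma 2. Two further conditions of Section 2 are used in his proof but not stated in his theorem, which is false without them. In both examples below, $p=0$, $m=1$ and $G_1\equiv-1$. Thus $\mu(S)=\inf_SF$, and (4) has no duality gap. Intervals are bisected.

(a) *Lower semicontinuity of $F$*, used in the limit in his equation (22). Let $S^0=X=[0,1]$, $F(0)=1$ and $F(x)=x(1-x)$ for $x>0$. Then $v=0$ is attained at $x=1$. If midpoints serve as the feasible points, $\gamma$ stays positive. The sets $[0,2^{-q})$ have the smallest possible bound $0$ and may be selected forever. They shrink to $0$, which is not optimal.

(b) *The condition $x^*\in X$*, used in his Lemma 3. Let $S^0=[0,2]$, $X=[1,2]$ and $F(x)=x$. If sets that miss $X$ are kept, the sets $[0,2^{-q})$ are selected forever, and they shrink to $0\notin X$.

We used the deletion of sets that miss $X$ only to obtain $x^*\in X$. Without that rule, Theorem 1 therefore holds for every branch with $x^*\in X$, a condition that its conclusion requires in any case.

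DEFINITION 2. The partition process is *exhaustive* if every branch shrinks to a point.

THEOREM 2. *Under the assumptions of Section 2, if the partition process is exhaustive and $Z=\emptyset$, the algorithm stops after finitely many iterations.*

*Proof.* Otherwise the tree of partition sets is infinite. Each node has finitely many children, so by repeatedly passing to a child with infinitely many descendants we obtain a branch. This branch shrinks to a point, and Theorem 1 gives a point of $Z$, a contradiction. □

## 4. Conclusions

For partly convex programs with compact convex domains and lower semicontinuous data, convergence of the duality bound method follows from the vanishing of one least squares residual. Its components $u_1,\dots,u_m$ give feasibility, and $u_0$ gives optimality and convergence of the bounds.

When $p=0$, the set $Y$ is a single point and the convexity assumption on the functions is vacuous. Problem (P) then reads

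$$
\inf\{F(x):\ G_i(x)\le0\ (i=1,\dots,m),\ x\in X\}, \tag{6}
$$

and Theorems 1 and 2 specialize to the remaining theorem of Thoai (2002).

THEOREM 3. *Let $X\subset S^0$ be nonempty compact convex sets, let $F,G_1,\dots,G_m$ be real-valued and lower semicontinuous on $S^0$, and apply the algorithm of Section 2 to (6).*

*(i) If a branch shrinks to $x^*$, then $x^*$ is a global minimizer of (6).*

*(ii) If (6) is infeasible and the partition process is exhaustive, the algorithm detects this in finitely many iterations.*

## References

Ben-Tal, A., Eiger, G. and Gershovitz, V. (1994), Global Minimization by Reducing the Duality Gap. *Mathematical Programming* 63: 193–212.

Calder, J. (2025), An Elementary Proof of a Minimax Theorem. arXiv:2511.19416.

Dür, M. (2001), Dual Bounding Procedures Lead to Convergent Branch-and-Bound Algorithms. *Mathematical Programming* 91: 117–125.

Dür, M. and Horst, R. (1997), Lagrange Duality and Partitioning Techniques in Nonconvex Global Optimization. *Journal of Optimization Theory and Applications* 95: 347–369.

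Morrison, D.D. (1968), Optimization by Least Squares. *SIAM Journal on Numerical Analysis* 5: 83–88.

von Neumann, J. and Morgenstern, O. (1944), *Theory of Games and Economic Behavior*. Princeton University Press, Princeton.

Thoai, N.V. (2002), Convergence of Duality Bound Method in Partly Convex Programming. *Journal of Global Optimization* 22: 263–270.

Tuy, H. (2005a), On Solving Nonconvex Optimization Problems by Reducing the Duality Gap. *Journal of Global Optimization* 32: 349–365.

Tuy, H. (2005b), Partly Convex and Convex-Monotonic Optimization Problems. In: *Modeling, Simulation and Optimization of Complex Processes*. Springer, Berlin. doi:10.1007/3-540-27170-8_37.
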